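# Minimax Delay for Online Heavy-Tailed Change-Point Detection without Independence or Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online detection of a change in the mean of a stream of random vectors. Both means are unknown and unrestricted, and the noise is any martingale difference sequence with conditional moments of order $p\in(1,2]$. Let $\sigma$ bound the $L_p$ norm of the noise and $\nu$ that of its one-dimensional projections, and put $r=\sigma^2/\nu^2$ and $q=p/(p-1)$. We give a polynomial-time detector whose probability of ever raising a false alarm is at most $\delta$. It finds a change of size $\Delta\le\nu$ at time $n$ with delay of order

$$\Big(\frac{\nu}{\Delta}\Big)^{q}\Big(L+r_n^{\frac{q}{q+2}}L^{\frac{2}{q+2}}\Big),\qquad r_n=r\max\{1,\rho_n/\Delta\}^{q-2},$$

provided this delay is at most $n$. Here $L$ is a logarithmic confidence term and $\rho_n$ is the accuracy with which the pre-change mean can be estimated. We prove lower bounds with the same exponents. For $p=2$ the delay has the Gaussian order. For $p<2$ the exponent of the dimension changes, and not knowing the pre-change mean has a polynomial cost.

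## 1 Introduction

An online change-point detector reads a stream and must raise an alarm soon after the mean shifts, while rarely raising one otherwise. The classical theory takes the distributions as known [Page, 1954; Lorden, 1971]. For unknown means, finite-sample guarantees are available under sub-Gaussian noise [Maillard, 2019; Yu et al., 2023].

Sankararaman and Narayanaswamy [2023], henceforth SN, obtained such guarantees for heavy-tailed vectors by comparing confidence balls around clipped-SGD iterates. They assume independence, finite variance, and means in a known compact set. Their delay bound is vacuous for jumps below order $\log(n/\delta)/\sqrt n$. They ask whether compactness and finite variance can be dropped. They also ask whether the univariate iterated-logarithm threshold of Shekhar and Ramdas [2023] can be reached for vectors.

The closest later work is Tang et al. [2026]. For independent univariate data with at least two moments, they determine the delay up to logarithmic factors. Their multivariate model has independent coordinates. They also allow Huber contamination, which we do not treat. Li et al. [2023] study the offline testing problem under heavy tails at a fixed error probability.

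One can also insert better confidence balls into the scheme of SN [Lugosi and Mendelson, 2019; Cherapanamjeri et al., 2022; Whitehouse et al., 2024]. Such a detector waits until both means are known to within $\Delta$, so its delay is at least linear in the effective dimension $r$.

We seek a detector that (i) needs no bound on the means, (ii) allows infinite variance, (iii) allows the noise distribution to depend on the past, (iv) controls false positives in finite samples, and (v) has the smallest possible delay.

### 1.1 Main Contributions

Theorems 4.1 and 4.2 strengthen the detection guarantee of SN (their Theorem 4.1 and Lemma 4.3) under weaker assumptions. The table compares delays for $\Delta\le\nu$ and a long pre-change period.

| Method | Noise | Delay divided by $(\nu/\Delta)^q$ |
|---|---|---|
| SN, with the radius in their Corollary 3.2 | independent, $p=2$, bounded means | at least $r\log(n/\delta)$ |
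| Balls from Whitehouse et al. | martingale, $p\le2$ | $r^{q/2}L$ |
| Balls around optimal mean estimators | i.i.d., $p\le 2$ | $r+L$ at best |
| **Theorem 4.2** | martingale, $p\le2$ | $L+r^{q/(q+2)}L^{2/(q+2)}$ |

Theorem 4.4 shows that the exponents in our bound cannot be improved, including those describing a short pre-change period. Remark 4.5 says exactly where the bounds match up to constants. Corollaries 3.2 and 4.3 answer the three questions of SN.

There are two main technical contributions. The first is an estimator of the squared jump whose inner products respect the order of time. The second is a change-free martingale stream that imitates a change by exploiting the detector's uncertainty about the initial mean.

## 2 Problem Setup

We observe $X_t=\theta_t+\xi_t\in\mathbb R^d$, $t\ge1$, adapted to a filtration $(\mathcal F_t)$. The means $\theta_t$ are deterministic and piecewise constant.

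### 2.1 Assumptions

**Assumption 2.1.** For known $p\in(1,2]$ and $\sigma,\nu>0$, almost surely, for all $t$ and all unit vectors $w$,

$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p,\qquad \mathbb E[|\langle \xi_t,w\rangle|^p\mid\mathcal F_{t-1}]\le\nu^p .$$

Such a stream is called *admissible*. We may assume $\nu\le\sigma$. Averaging the last bound over a Gaussian direction shows that we may also assume $\sigma\le\nu\sqrt{2d}$. The model of SN is contained in the case $p=2$, $\nu=\sigma$.

Throughout,

$$q=\frac p{p-1},\quad r=\frac{\sigma^2}{\nu^2},\quad \varphi(x)=\max\{x^{1/q},x^{1/2}\},\quad \nu_b=\nu b^{-1/q},\quad \rho_n=\nu\varphi(r/n),$$

and $\rho_\infty=0$. The function $\varphi$ is increasing and subadditive, and $\varphi(cx)\le\sqrt c\,\varphi(x)$ for $c\ge1$. Constants $C$ are absolute, while $C_p,c_p$ depend only on $p$.

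### 2.2 Performance Measures

A stopping rule $T$ has *level* $\delta$ if $\mathbb P(T<\infty)\le\delta$ for every admissible stream with constant mean.

A stream has a *change of size $\Delta$ at $n$* if $\theta_t=\theta$ for $t\le n$ and $\theta_t=\theta+\mu$ for $t>n$, with $\|\mu\|=\Delta$. The rule has *delay $m$ at confidence $1-\delta'$* if $\mathbb P(T>n+m)\le\delta'$ for every such admissible stream.

When a rule is restarted after each alarm, an alarm is a *false positive* if the mean has not changed since the previous alarm. The false-positive rate (FPR) of SN is the expected fraction of alarms that are false.

*What is the smallest delay that a rule of level $\delta$ can guarantee under Assumption 2.1?*

## 3 Online Robust Estimation

Fix an integer $N\ge1$ and a number $Q\ge2^{16}$. Failure probabilities will be of order $Q^{-N/800}$. We use a version of the spectral filter [Diakonikolas et al., 2016; Hopkins et al., 2020].

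**Center$(Z_1,\dots,Z_N;\tau)$.** Give every point weight one and repeat the following steps.

1. Let $I$ be the set of indices of positive weight, and let $\bar z$ be the unweighted average over $I$. If $I$ is empty, return the average of all points.
2. Find a unit vector $w$ maximizing $\sum_{i\in I}\langle Z_i-\bar z,w\rangle^2$. If the maximum is at most $64N\tau^2$, return $\bar z$.
3. Lower the weights in $I$ by amounts proportional to $\langle Z_i-\bar z,w\rangle^2$ until one of them reaches zero.

Given $n_0\ge N$ observations, form $N_0=\min\{n_0,\lceil r\rceil+N\}$ consecutive blocks of length $\lfloor n_0/N_0\rfloor$. The *pilot* $\hat\theta$ is the output of Center on the $N_0$ block averages with $\tau=8Q^2\rho$, where

$$\rho=\nu\varphi\big((r+N)/n_0\big).$$

**Proposition 3.1.** If these observations have mean $\theta$, then $\|\hat\theta-\theta\|\le160Q^2\rho$ with probability at least $1-2Q^{-N/800}$.

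The proofs for this section are in Appendix A.

### 3.1 Uniform over time bound

**Corollary 3.2.** There are estimators $\hat\theta_t$, not depending on $\delta$, with the following property. For every admissible stream with constant mean $\theta\in\mathbb R^d$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\|\hat\theta_t-\theta\|\le C\nu\varphi\Big(\frac{r+L_t}{t}\Big)\quad\text{for all } t\ge CL_t,\qquad L_t=\ln\frac{e\log_2(2t)}{\delta}.$$

This is the analogue of Theorem 3.1 of SN without compactness, independence or variance. It follows from Proposition 3.1 by Lepski's method, in the spirit of Devroye et al. [2016]. Estimating the means does not give the optimal delay, however, so we estimate the jump directly.

### 3.2 Estimating the squared jump

Let $b$ divide $h$. The *trimmed average* of $h$ consecutive observations is computed as follows. Form the averages $Z_1,\dots,Z_{h/b}$ of consecutive blocks of length $b$, and average those $Z_j$ with $\|Z_j-Z_1\|\le24Q\sqrt r\,\nu_b$.

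Take a pilot window of length $n_0$ and then disjoint windows $W_1,\dots,W_4$, in this order in time. Each $W_j$ consists of $N$ groups of $h$ observations. Compute $\hat\theta$ and subtract it from all observations in the four windows. Then compute:

1. the trimmed averages $x_1,\dots,x_N$ of the groups of $W_1$;
2. the output $y$ of Center, with $\tau=5Q^2\nu_h$, on the plain group averages of $W_2$ projected onto $\operatorname{span}\{x_i\}$;
3. the trimmed averages $x'_1,\dots,x'_N$ of the groups of $W_3$;
4. the output $y'$ of Center, with the same $\tau$, on the plain group averages of $W_4$ projected onto $\operatorname{span}\{x_i,x_i'\}$.

Define

$$S=\operatorname*{median}_{i\le N}\big\{\langle x_i',y'\rangle-2\langle x_i,y'\rangle+\langle x_i,y\rangle\big\},\qquad \Gamma^2=\nu_b\Big(\rho+\nu_b+\nu_h\sqrt{\frac{rb}{Nh}}\Big).\tag{1}$$

**Theorem 3.3.** Suppose the mean is $\theta$ on the pilot window, $W_1$ and $W_2$, and is $\theta+\mu$ on $W_3$ and $W_4$. With probability at least $1-10Q^{-N/800}$,

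$$\big|S-\|\mu\|^2\big|\le Q^6\big(\Gamma^2+\Gamma\|\mu\|\big).$$

## 4 Change-Point Detection Algorithm

A *design* at time $t$ is a triple $(h,N,K)$ with entries in $\{1,2,4,\dots\}$ such that $h$ divides $t$, $t\ge6Nh$, and

$$KN\ge\ell(t,h):=100\log_2\frac{2^{12}(t/h)^2\log_2^2(4h)}{\delta}.$$

**Algorithm 1** (input $p,\sigma,\nu,\delta$). At each time $t$, for each design:

1. Cut $X_1,\dots,X_t$ into a pilot window of length $n_0=t-(4N+1)h$, then $W_1,W_2$, then an unused gap of length $h$, then $W_3,W_4$.
2. Set $Q=2^{16K}$, and choose the power of two $b\le h$ that minimizes $\Gamma$.
3. Compute $S$. If $S>Q^6\Gamma^2$, raise an alarm and set $T=t$.

Let $R_t$ be the diameter of the data so far. Then $S\le4R_t^2$ and $\Gamma^2\ge\nu^2/t$, so only $K=O(\log(2+tR_t/\nu))$ need be examined. Each call of Center computes at most $t$ leading eigenvectors. A step therefore takes polynomial time. Dyadic grids with scale-dependent levels are standard [Verzelen et al., 2023; Yu et al., 2023].

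### 4.1 Connections to GLR

For Gaussian noise, the generalized likelihood ratio thresholds the squared distance between two averages. Inner products between different parts of the sample are the usual way to remove its bias [Chen and Qin, 2010; Kim and Ramdas, 2024]. The usual expression would be $\langle x_i'-x_i,\,y'-y\rangle$. It contains $\langle x_i',y\rangle$, where the direction $x_i'$ is produced after $y$ and may be aligned with its error. Statistic (1) avoids this term.

The block length $b$ balances two effects. Short blocks make the trimmed averages less noisy, which reduces the last term of $\Gamma^2$. They also allow a bias of order $\nu_b$. Dependent noise can align this bias with the error of the pilot, which produces the term $\nu_b\rho$.

### 4.2 False-positive guarantee

**Theorem 4.1.** Algorithm 1 has level $\delta$. Suppose it is restarted after every alarm, with level $\delta/(k(k+1))$ in the $k$th run. Then on any admissible stream, with any number of changes, the probability of at least one false positive is at most $\delta$. In particular, the FPR is at most $\delta$.

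The proof is in Appendix B.

### 4.3 Worst-case Detection Delay Guarantee

Define

$$u=\min\Big\{\nu,\ \Delta,\ \frac{\Delta^2}{\rho_n}\Big\},\qquad \Xi=r\Big(\frac\nu\Delta\Big)^4\Big(\frac\nu u\Big)^{q-2},$$

$$D(\Delta,n,L)=L\Big(\frac\nu\Delta\Big)^q+\Xi^{\frac q{q+2}}L^{\frac2{q+2}}.\tag{2}$$

For $\Delta\le\nu$ this is the expression in the abstract.

**Theorem 4.2 (Delay).** Consider an admissible stream with a change of size $\Delta$ at $n$. Let $\delta'\in(0,1)$, let $m\le n$ be a positive integer, and put

$$L=\ln\frac{e\,n\log_2(2m)}{m\,\delta\,\delta'},\qquad D=D(\Delta,n,L).$$

Algorithm 1 satisfies $\mathbb P(T>n+m)\le\delta'$ whenever

$$m\ge C_p\Big(1+\frac{L}{\ln(1+L/D)}\Big).\tag{3}$$

The fraction in (3) lies between $D$ and $D+L$. The delay is thus $O(D)$ whenever $D\ge L$, and in particular whenever $\Delta\le\nu$. The algorithm does not know $\delta'$. After a restart, the theorem applies conditionally, with $n$ counted from the restart and the level of that run. The proof is in Appendix C.

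For $p=2$ we have $D=(\nu^2L+\sigma\nu\sqrt L)/\Delta^2$. This has the form of the Gaussian rate for dense changes [Liu et al., 2021], although the noise is dependent and has only two moments.

For $p<2$, take $\Delta=\nu$ and ignore $L$. The delay is of order $r^{q/(q+2)}$ when $n\ge r$. It grows as $n$ decreases, and reaches $n$ at $n\asymp r^{q^2/(q^2+4)}$. For $p=3/2$, the two exponents are $3/5$ and $9/13$.

**Corollary 4.3.** If $\nu=\sigma$, condition (3) may be replaced by

$$m\ge C_p\Big(1+\frac{L}{\ln(1+(\Delta/\sigma)^q)}\Big).$$

In particular, take $m=n$, so that $L=\ln(e\log_2(2n)/(\delta\delta'))$. If $n\ge C_pL$, every change with $\Delta\ge C_p\sigma(L/n)^{1/q}$ is detected by time $2n$ with probability at least $1-\delta'$.

For $p=2$ this is the multivariate iterated-logarithm threshold asked for in Remark 4.8 of SN.

### 4.4 Lower bounds

**Theorem 4.4.** Let $T$ be any stopping rule, possibly randomized, of level $\delta\le1/25$.

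(a) Suppose $1\le m\le\min\{n,\ c_pD(\Delta,n,\ln(1/\delta))\}$. Then some admissible stream of independent observations has a change of size at least $\Delta$ at $n$ and satisfies $\mathbb P(T>n+m)\ge1/2$.

(b) Let $(n_j,n_j+m_j]$, $j\le W$, be disjoint nonempty intervals, and put $L_*=\ln(W/\delta)$. Suppose that for all $j$,

$$m_j\le c_p\max\Big\{D(\Delta_j,\infty,L_*),\ \frac{L_*}{\ln(1+(\Delta_j/\nu)^q)}\Big\}.$$

Then for some $j$, some admissible stream has a change of size at least $\Delta_j$ at $n_j$ and satisfies $\mathbb P(T>n_j+m_j)\ge1/2$.

The proof is in Appendix D.

**Remark 4.5 (Where the bounds match).** Take $\delta'=\delta$ and $D\ge L$.

- If $\delta\le1/n$, then $L\asymp\ln(1/\delta)$. Part (a) then matches Theorem 4.2 up to constants for each $n$ and $\Delta$.
- If $p=2$ or $\rho_n\le\Delta$, then $D(\Delta,n,L)=D(\Delta,\infty,L)$. Apply (b) to the intervals $(i2^j,(i+1)2^j]$ with $H\le i<2H$ and $J\le j<2J$. On each of them $L_*=\ln(HJ/\delta)\asymp L$. So both $\ln(n/m)$ and the iterated logarithm are necessary in the worst case over locations and scales.
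- In the remaining case, the bounds differ by at most a factor $(L/\ln(1/\delta))^{2/(q+2)}=O(\sqrt{\log n})$.

Part (b) also matches Corollary 4.3 for all jump sizes, and that part of the proof works with independent observations. The lower bounds involving $\Xi$ use dependent change-free streams. They do not constrain detectors that are valid only under independence.

## 5 Conclusions

We determined the order of the minimax detection delay under conditional moment bounds, in the ranges listed in Remark 4.5. With finite variance it has the Gaussian order. With infinite variance it depends polynomially on how well the pre-change mean can be estimated.

We have not treated delays longer than the pre-change period. The bounds need not match when $r$ is large and the delay is below $L$. The constants are large, and we report no experiments. Practical constants and small memory are natural next goals.

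## Appendix A. Proofs for Robust Estimation

### A.1 Four lemmas

**Lemma A.1.** Let $\zeta$ be the average of $b$ consecutive noise vectors. Conditionally on the past,

$$\mathbb E\|\zeta\|\le2\sqrt r\,\nu_b,\qquad \mathbb E|\langle\zeta,w\rangle|\le2\nu_b\|w\|,\qquad \mathbb E\|P\zeta\|\le4\sqrt N\nu_b,$$

for every vector $w$ and every orthogonal projection $P$ of rank at most $2N$ that are determined by the past.

*Proof.* We use the von Bahr–Esseen argument. Concavity and the parallelogram law give

$$\|x+\xi\|^p+\|x-\xi\|^p\le2(\|x\|^2+\|\xi\|^2)^{p/2}\le2\|x\|^p+2\|\xi\|^p.$$

For centered $\xi$, Jensen's inequality gives $\mathbb E\|x-\xi\|^p\ge\|x\|^p$. Hence $\mathbb E\|x+\xi\|^p\le\|x\|^p+2\mathbb E\|\xi\|^p$. Iterating, for vectors and for scalars, gives the first two bounds.

For the third, let $G$ be an independent standard Gaussian vector. Then

$$\mathbb E\|P\zeta\|=\sqrt{\pi/2}\;\mathbb E|\langle\zeta,PG\rangle|\le\sqrt{\pi/2}\cdot2\nu_b\sqrt{2N}.\qquad∎$$

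Call an adapted sequence $e_1,\dots,e_N$ *$(a,A)$-controlled* if the conditional law of each $e_i$ given the past satisfies

$$\mathbb P(\|e_i\|>A)\le1/Q,\qquad \mathbb P(|\langle e_i,w\rangle|>a\|w\|)\le1/Q\quad\text{for all }w.$$

The next lemma is a martingale version of the counting condition of Lugosi and Mendelson [2019]. We prove it by Gaussian smoothing, following Catoni and Giulini [2018] and Chugg et al. [2023].

**Lemma A.2.** Let $(e_i)$ be $(a,A)$-controlled, let $w_0$ be determined before $e_1$, and put $\tau=a+QA/\sqrt N$. With probability at least $1-2Q^{-N/800}$, both of the following hold.

(i) $|\langle e_i,w_0\rangle|>a\|w_0\|$ for at most $N/100$ indices.

(ii) For every $w$, $|\langle e_i,w\rangle|>\tau\|w\|$ for at most $N/100$ indices.

*Proof.* Put $\lambda=\ln\sqrt Q$. The count in (i) has moment generating function at $\lambda$ at most $e^{N/\sqrt Q}$. So (i) fails with probability at most $e^{N/\sqrt Q-\lambda N/100}\le e^{-\lambda N/400}=Q^{-N/800}$.

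For (ii), let $\chi_i(z)$ be the indicator of $|\langle e_i,z\rangle|>\tau$, and let $p_i(z)$ be its conditional expectation given the past. For each $z$,

$$F(z)=\exp\Big(\lambda\sum_i\chi_i(z)-\sqrt Q\sum_ip_i(z)\Big)$$

has expectation at most one. Let $\pi_w=\mathcal N(w,(Q/N)\mathrm{Id})$. By Markov's inequality, $\int F\,d\pi_0\le e^{\lambda N/400}$ except with probability $Q^{-N/800}$. On this event, the Donsker–Varadhan inequality gives, for all unit $w$,

$$\lambda\sum_i\int\chi_i\,d\pi_w\le\sqrt Q\sum_i\int p_i\,d\pi_w+\frac N{2Q}+\frac{\lambda N}{400}.$$

Write $z=w+\sqrt{Q/N}\,G$. If $\chi_i(z)=1$, then $|\langle e_i,w\rangle|>a$, or $\|e_i\|>A$, or $|\langle e_i,G\rangle|>\sqrt Q\|e_i\|$. Hence $\int p_i\,d\pi_w\le3/Q$.

If $|\langle e_i,w\rangle|>\tau$, symmetry gives $\int\chi_i\,d\pi_w\ge1/2$. The count in (ii) is therefore at most $7N/(\lambda\sqrt Q)+N/200$. This is at most $N/100$ because $Q\ge2^{16}$. ∎

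The next deterministic lemma is essentially known [Depersin and Lecué, 2022; Hopkins et al., 2020]. We include a proof for our version of the filter.

**Lemma A.3.** If $e_i=Z_i-\theta$ satisfy (ii) for some $\tau>0$, then Center$(Z_1,\dots,Z_N;\tau)$ is within $20\tau$ of $\theta$.

*Proof.* Let $M\succeq0$ have trace one and draw $w\sim\mathcal N(0,M)$. Then $\mathbb P(\|w\|>2)\le1/4$. If $e_i^\top Me_i>16\tau^2$, then $\mathbb P(|\langle e_i,w\rangle|>2\tau)\ge0.6$, so $|\langle e_i,w\rangle|>\tau\|w\|$ with probability at least $1/3$. By (ii), there are at most $0.03N$ such indices.

The minimax theorem now gives $\omega\in[0,1]^N$ with $\sum(1-\omega_i)\le0.03N$ and $\sum\omega_ie_ie_i^\top\preceq16N\tau^2\mathrm{Id}$. The set $\mathcal K=\{i:\omega_i\ge1/2\}$ omits at most $0.06N$ indices and satisfies

$$\sum_{i\in\mathcal K}e_ie_i^\top\preceq32N\tau^2\,\mathrm{Id}.$$

Consider a round with $|I\setminus\mathcal K|\le|I\cap\mathcal K|$. The numbers $z_i=\langle Z_i-\bar z,w\rangle$ sum to zero over $I$. Decomposing their squares about their average over $I\cap\mathcal K$ gives

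$$\sum_{I\cap\mathcal K}z_i^2\le32N\tau^2+\frac{\big(\sum_{I\setminus\mathcal K}z_i\big)^2}{|I\cap\mathcal K|}\le32N\tau^2+\sum_{I\setminus\mathcal K}z_i^2.$$

If the routine does not stop in this round, at least a quarter of the weight it removes therefore comes from outside $\mathcal K$. By induction, the total weight removed is at most $0.24N$, and $|I\cap\mathcal K|\ge0.7N$ throughout.

At termination, sum squared projections in the direction of $\bar z-\theta$ over $I\cap\mathcal K$. This gives $0.7N\|\bar z-\theta\|^2\le2(64+32)N\tau^2$. ∎

**Lemma A.4.** On a window with constant mean, the errors of consecutive trimmed averages are $(a,A)$-controlled with

$$a=8Q\nu_b,\qquad A=8Q\nu_b+144Q^2\nu_b\sqrt{rb/h}.$$

*Proof.* Condition on the past before a group. Put $g=h/b$ and $R=12Q\sqrt r\,\nu_b$, and let $\zeta_j$ be the error of $Z_j$. By Lemma A.1, $\mathbb P(\|\zeta_j\|>R)\le1/(6Q)$. So, except with probability $1/(2Q)$, we have $\|\zeta_1\|\le R$ and at least half of the $\zeta_j$ have norm at most $R$. On this event at least $g/2$ blocks are kept.

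Let $\eta_j=\zeta_j\mathbf 1\{\|\zeta_1\|\le R,\ \|\zeta_j-\zeta_1\|\le2R\}$. On the same event, the error $e$ of the trimmed average satisfies

$$|\langle e,w\rangle|\le\frac2g\sum_j|\langle\zeta_j,w\rangle|,\qquad\|e\|\le\frac2g\Big\|\sum_j\eta_j\Big\|.$$

The first bound has expectation at most $4\nu_b\|w\|$.

The $\eta_j$ are adapted and have norm at most $3R$. Their conditional means have norm at most $2\nu_b$, because $|\langle\eta_j,w\rangle|\le|\langle\zeta_j,w\rangle|$. By orthogonality of martingale increments, the second bound has expectation at most $4\nu_b+6R/\sqrt g$. Apply Markov's inequality at level $1/(2Q)$ to each bound. ∎

### A.2 Proofs of Proposition 3.1 and Corollary 3.2

Let $b_0=\lfloor n_0/N_0\rfloor$. By Lemma A.1, the block errors are $(2Q\nu_{b_0},\,2Q\sqrt r\,\nu_{b_0})$-controlled. Their threshold in Lemma A.2 is at most $2Q^2\nu_{b_0}(1+\sqrt{r/N_0})$. We check that this is at most $8Q^2\rho$.

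- If $N_0=\lceil r\rceil+N$, then $b_0\ge n_0/(4(r+N))$. So $\nu_{b_0}\le2\rho$ and $r\le N_0$.
- Otherwise $N_0=n_0$, $b_0=1$ and $(r+N)/n_0\ge1/2$. So $\nu(1+\sqrt{r/n_0})\le4\rho$.

Since $N_0\ge N$, Lemmas A.2 and A.3 prove the proposition.

For the corollary, let $2^j\le t<2^{j+1}$. From the first $2^j$ observations compute pilots $\hat\theta^{(N)}$, $N\le2^j$, with $Q=2^{16}$. Let $R_N$ be their radii in Proposition 3.1. Output $\hat\theta^{(N)}$ for the least $N$ such that $\|\hat\theta^{(N)}-\hat\theta^{(N')}\|\le2R_{N'}$ for all $N'\ge N$.

Put $N_j=\lceil50\log_2(150(j+2)^2/\delta)\rceil$. Summing the failure probabilities $2\cdot2^{-N/50}$ shows that all pilots with $N\ge N_j$ are within their radii, except with probability $\delta/(j+2)^2$. If $N_j\le2^j$, the selected index is then at most $N_j$ and the error is at most $3R_{N_j}$. Sum over $j$, and note that $N_j\le CL_t$. ∎

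### A.3 Proof of Theorem 3.3

Put $z=\theta-\hat\theta$. Let $P,P'$ be the projections in steps 2 and 4, and write

$$x_i=z+e_i,\quad x_i'=z+\mu+e_i',\quad y=Pz+f,\quad y'=P'(z+\mu)+f'.$$

Since $Px_i=P'x_i=x_i$ and $P'x_i'=x_i'$, the projections can be dropped from the inner products in (1). Expanding, the $i$th entry of the median equals $\|\mu\|^2$ plus

$$\big[\langle e_i',z+\mu\rangle-\langle e_i,z+2\mu\rangle\big]+\big[\langle\mu-z,f'\rangle+\langle z,f\rangle\big]+\big[\langle e_i',f'\rangle+\langle e_i,f-2f'\rangle\big].\tag{4}$$

We use one event for each of the five windows. Each fails with probability at most $2Q^{-N/800}$.

*Pilot.* Proposition 3.1 gives $\|z\|\le160Q^2\rho$.

*Windows $W_2,W_4$.* Each projection is determined before its window. By Lemma A.1, the projected errors are $(2Q\nu_h,\,4Q\sqrt N\nu_h)$-controlled, with threshold at most $5Q^2\nu_h$. Lemmas A.2 and A.3 give $\|f\|,\|f'\|\le100Q^2\nu_h$.

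*Windows $W_1,W_3$.* Apply Lemmas A.4 and A.2. Use (i) for the directions $z+2\mu$ and $z+\mu$, which are determined by the pilot window. Use (ii) for $f-2f'$ and $f'$, with threshold at most $144Q^3\nu_b(1+\sqrt{rb/(Nh)})$.

Recall that $\nu_h\le\nu_b$. For all but $4N/100$ indices, the three brackets in (4) are at most, in absolute value,

$$8Q\nu_b(320Q^2\rho+3\|\mu\|),\qquad100Q^2\nu_b(320Q^2\rho+\|\mu\|),\qquad57600Q^5\nu_b\Big(\nu_b+\nu_h\sqrt{\tfrac{rb}{Nh}}\Big).$$

Since $\nu_b\le\Gamma$ and $Q\ge65536$, their sum is at most $Q^6(\Gamma^2+\Gamma\|\mu\|)$. The median satisfies the same bound. ∎

## Appendix B. Proof of Theorem 4.1

Suppose the mean is constant up to time $t$. By Theorem 3.3, a design at $t$ raises an alarm with probability at most $10\cdot2^{-KN/50}$. There are $s+1\le2^s$ pairs $(N,K)$ with $KN=2^s$. For fixed $h=2^j$ and $t=ih$, the total probability is thus at most

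$$10\cdot2^{-\ell(t,h)/100}\sum_{s\ge0}2^s2^{-2^s/100}\le\frac{2000}{\ln2}\,2^{-\ell(t,h)/100}\le\frac{\delta}{i^2(j+2)^2}.$$

Here the series was bounded by $2\int_0^\infty2^{-x/100}dx$. Summing over $i\ge6$ and $j\ge0$ shows that an alarm before the first change has probability at most $\delta$.

Conditionally on the past at a restart time, the remaining stream is admissible. So the $k$th run ends in a false positive with probability at most $\delta/(k(k+1))$. These numbers sum to $\delta$. ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

**Choice of design.** We may assume $m\ge6$. Choose:

- $x$, the power of two in $[2^{13}L,2^{14}L)$;
- $N$, the largest power of two at most $\min\{x,m/6\}$, and $K=x/N$;
- $h$, the largest power of two at most $m/(6N)$.

Then $M:=Nh$ lies in $(m/12,m/6]$. Also $K\le\max\{1,12x/m\}$, so $\ln Q\le C(1+L/m)$.

Let $t=h\lceil n/h\rceil+2M$, so that $6M\le t\le n+m$. The windows $W_3,W_4$ lie after the change, the other three lie before it, and $n_0\ge n/2\ge M$. Since $t/h\le24xn/m$ and $4h\le2m$,

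$$\ell(t,h)\le100(22+2\log_2x+3L)\le x=KN.$$

So $(h,N,K)$ is a design at time $t$.

**Rescaling.** Put $\Delta_0=\Delta/(12Q^6)$. For $\kappa\ge1$, (2) gives $D(\Delta/\kappa,n,L)\le\kappa^{2q}D(\Delta,n,L)$. As $N\le2^{14}L$, there is $c=c(p)$ with

$$12\,D(\Delta_0,n,N)\le e^{c(1+L/m)}D.$$

Put $z=L/D$ and take $C_p\ge\max\{2c,e^c\}$. By (3), $e^{cL/m}\le\sqrt{1+z}$. By (3) and the inequality $\ln(1+z)\le z/\sqrt{1+z}$, we also have $m\ge C_pD\sqrt{1+z}$. Hence

$$M\ge D(\Delta_0,n,N).$$

Let $u_0=\min\{\nu,\Delta_0,\Delta_0^2/\rho_n\}$ and $b_*=(\nu/u_0)^q\ge1$. Since $\nu_h=\nu(N/M)^{1/q}$, the two terms of (2) give

$$\nu_h\le\Delta_0,\qquad u_0\,\nu_h\sqrt{rb_*/M}\le\Delta_0^2.\tag{5}$$

**Bounding $\Gamma$.** It suffices to consider the largest power of two $b\le\min\{h,b_*\}$. Then $\nu_b\le\max\{\nu_h,2u_0\}\le2\Delta_0$. Because $\nu_b\sqrt b$ is nondecreasing in $b$, (5) gives

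$$\nu_b\nu_h\sqrt{rb/M}\le\Delta_0^2.\tag{6}$$

We next show that $\nu_b\rho_n\le2\Delta_0^2$. If $b_*\le h$, this follows from $\nu_b\le2u_0$. Otherwise $b=h$. In that case $\rho_n\le\nu\varphi(r/M)\le\nu_h\max\{1,\sqrt{r/N}\}$, and the claim follows from (5) and (6).

Subadditivity of $\varphi$ gives $\rho\le2\rho_n+\nu_h$. Therefore $\Gamma^2\le(4+2+4+1)\Delta_0^2$, and $\Delta\ge3Q^6\Gamma$.

**Conclusion.** By Theorem 3.3, except with probability $10\cdot2^{-x/50}\le e^{-L}\le\delta'$,

$$S\ge\Delta^2-Q^6(\Gamma^2+\Gamma\Delta)\ge\tfrac59\Delta^2>Q^6\Gamma^2.$$

Then $T\le t\le n+m$. ∎

**Corollary 4.3.** Here $r=1$ and $\rho_n=\sigma n^{-1/q}$.

- If $\Delta\le\sigma$, the hypothesis gives $n\ge(\sigma/\Delta)^q$. Thus $u=\Delta$ and $D\le2L(\sigma/\Delta)^q$.
- If $\Delta>\sigma$, then $u=\sigma$ and $D\le2L(\sigma/\Delta)^2$.

In both cases $\ln(1+L/D)\ge q^{-1}\ln(1+(\Delta/\sigma)^q)$, so (3) holds. ∎

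## Appendix D. Proof of Theorem 4.4

### D.1 Removing a drift

A small mean can be cancelled by a rare atom, as in Devroye et al. [2016]. We do this at every step, conditionally on the past. Call a centered random vector *small* if its $L_p$ norm is at most $\sigma/2$ and each of its unit projections has $L_p$ norm at most $\nu/2$.

**Lemma D.1.** Let $(X_t)$ be a finite adapted sequence, let $\theta\in\mathbb R^d$, and put $\psi_t=\mathbb E[X_t\mid\mathcal F_{t-1}]-\theta$. Suppose that on an event $\mathcal G$, every innovation $X_t-\theta-\psi_t$ is conditionally small and

$$\sum_t\ln\big(1+(4\|\psi_t\|/\nu)^q\big)\le\kappa.$$

Then there is an admissible stream with constant mean $\theta$ whose law satisfies $\mathbb P_\theta(A)\ge e^{-\kappa}\mathbb P(\{X\in A\}\cap\mathcal G)$ for all measurable $A$.

We call $\kappa$ the *cost*.

*Proof.* Put $z_t=(4\|\psi_t\|/\nu)^q$. At step $t$, if the conditional law of the innovation is not small, output $\theta$ forever. Otherwise toss a fresh coin. With probability $1/(1+z_t)$, output $X_t$ and continue. With the remaining probability, output $\theta-\psi_t/z_t$, and then $\theta$ forever.

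For $\psi_t\ne0$, consider the variable equal to $\psi_t$ or $-\psi_t/z_t$ with these probabilities. It is centered, and its $p$th moment is

$$\|\psi_t\|^p\,\frac{1+z_t^{1-p}}{1+z_t}\le2\|\psi_t\|^pz_t^{1-p}=2(\nu/4)^p\le(\nu/2)^p.$$

By Minkowski's inequality the new stream is admissible. On $\mathcal G$, it copies the whole sequence with conditional probability at least $e^{-\kappa}$. ∎

### D.2 Common ingredients

Work in $k=\lceil r/2\rceil\le\min\{r,d\}$ coordinates. Let $\lambda=400\Delta^2/k$ and $\mu\sim\mathcal N(0,\lambda\mathrm{Id}_k)$. The Chernoff bound gives $\mathbb P(\|\mu\|<\Delta)\le(e/400)^{k/2}<0.1$.

For $0<\beta\le\nu/16$, put $\varepsilon=\varepsilon(\beta)=(16\beta/\nu)^q$. A *$\beta$-sample with mean $\eta$* is

$$(B/\varepsilon)(\eta+\beta G),$$

where $B\sim\text{Bernoulli}(\varepsilon)$ and $G\sim\mathcal N(0,\mathrm{Id}_k)$ are independent. We have

$$\|\beta B/\varepsilon\|_{L_p}=\frac\nu{16},\qquad\|B/\varepsilon-1\|_{L_p}\le\frac{\nu}{8\beta}\,\mathbf 1\{\varepsilon<1\}.\tag{7}$$

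So the noise of a $\beta$-sample is small if $\|\eta\|\le\beta$ or $\varepsilon=1$.

Finally, put $\vartheta(\beta)^2=k\lambda^2m\,\varepsilon(\beta)/\beta^2$. If $\beta\le Cu$, substitution gives $\vartheta(\beta)^2\le C_p\nu^2m/\Xi$. Consequently, $m$ drifts of norm at most $C\vartheta(\beta)$ have cost at most

$$C_p\,m^{1+q/2}\,\Xi^{-q/2}\le L_*/2\qquad\text{whenever } m\le c_p\,\Xi^{\frac q{q+2}}L_*^{\frac2{q+2}}.\tag{8}$$

### D.3 Proof of part (b)

For each interval we construct a block of observations and an event $\mathcal G$ of probability at least $0.9$, to which Lemma D.1 applies with $\theta=0$ and cost $L_*/2$. Drop the index $j$.

*First case: $m\le c_pL_*/\ln(1+(\Delta/\nu)^q)$.* Let every observation equal one fixed vector of norm $\Delta$. The cost is $m\ln(1+(4\Delta/\nu)^q)\le L_*/2$. Here the change-free block can also be taken i.i.d., with the two-point law from Lemma D.1.

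After decreasing the constant in the theorem, this case covers the first term of (2). It also covers all $\Delta>\sigma/500$. Indeed, then $\Xi\le C_p(\nu/\Delta)^2$, so the second term of (2) is at most $C_p(1+L_*(\nu/\Delta)^q)$, and $m\ge1$.

*Second case: $\Delta\le\sigma/500$ and $m$ satisfies the condition in (8).* Put $\beta=\min\{\nu/16,100\Delta\}$, so that $\lambda\le\beta^2$ and $\beta\le Cu$. Draw $\mu$, and then independent $\beta$-samples with mean $\mu$.

Given the past observations, $\mu$ is Gaussian with some mean $\hat\mu_t$ and coordinate variance at most $\lambda$. The next drift is $\hat\mu_t$. This is a martingale with $\mathbb E\|\hat\mu_t\|^2\le400\Delta^2$. After $M$ nonzero observations, the posterior variance has fallen by at most $\lambda^2M/\beta^2$. Hence also $\mathbb E\|\hat\mu_t\|^2\le\vartheta(\beta)^2$.

By Doob's inequality, the event

$$\mathcal G=\Big\{\max_t\|\hat\mu_t\|\le\min\{100\Delta,\ 5\vartheta(\beta)\}\Big\}$$

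has probability at least $0.9$. The innovation is $(B/\varepsilon-1)\hat\mu_t$ plus a conditionally Gaussian vector with coordinate standard deviation at most $\sqrt2\beta B/\varepsilon$. By (7) it is small on $\mathcal G$, and (8) bounds the cost. Moreover, with probability at least $0.8$ we have $\Delta\le\|\mu\|\le100\Delta$, and then the block is admissible given $\mu$.

*Combining the intervals.* We use the disjoint-interval argument of Lai [1998]. Let $\mathbb P_0$ use the change-free blocks from Lemma D.1 independently on the intervals, and zeros elsewhere. For some $j$,

$$\mathbb P_0(n_j<T\le n_j+m_j)\le\delta/W=e^{-L_*}.$$

Let $\bar{\mathbb P}$ agree with $\mathbb P_0$ up to $n_j$ and then use the original block. Then

$$\bar{\mathbb P}(T\le n_j+m_j)\le\delta+0.1+e^{-L_*/2}\le0.34.$$

The law $\bar{\mathbb P}$ is a mixture that gives weight at least $0.8$ to admissible streams with a change of size at least $\Delta_j$ at $n_j$. One of them has $\mathbb P(T\le n_j+m_j)\le1/2$. ∎

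### D.4 Proof of part (a)

Let $L_*=\ln(1/\delta)$, and write $\rho=\rho_n$ in this subsection. Set

$$\gamma=10^{-4},\qquad v=\frac{\gamma\rho^2}{256r}.$$

Part (b) with $W=1$ handles the first term of (2). It also handles the case $\lambda>v/16$, where $\rho\le C\Delta$ and so $u$ is comparable to $\min\{\nu,\Delta\}$. The streams it produces are independent, since they are zero up to time $n$. We may therefore assume that $\lambda\le v/16$ and that $m$ satisfies the condition in (8).

**Step 1: streams with a change.** Put

$$\beta=\min\{\nu,\rho\}/16,\qquad\beta'=\min\{\nu/16,\ \lambda\rho/v\},\qquad\varepsilon=\varepsilon(\beta),\qquad\varepsilon'=\varepsilon(\beta').$$

These choices give

$$\varepsilon=\min\{1,r/n\},\qquad v=\frac{\gamma\beta^2}{n\varepsilon},\qquad\frac{16\lambda\beta}v\le\beta'\le\beta,\qquad\beta'\le Cu.\tag{9}$$

Draw $\theta\sim\mathcal N(0,v\mathrm{Id}_k)$ independently of $\mu$, and put $\eta=\theta+\mu$. Up to time $n$, observe independent $\beta$-samples with mean $\theta$. Afterwards observe

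$$X_t=U_t+U_t',\qquad U_t=\frac{B_t}{\varepsilon}(\eta+\beta G_t),\qquad U_t'=\frac{B_t'}{\varepsilon'}\beta'G_t',$$

the sum of a $\beta$-sample and an independent centered $\beta'$-sample. Let $\bar{\mathbb P}$ be the joint law.

With probability at least $0.8$, we have $\|\mu\|\ge\Delta$ and $\|\theta\|,\|\eta\|\le\rho/16$. Given such parameters, the observations are independent and, by (7), admissible.

**Step 2: a fictitious constant mean.** We construct a vector $\zeta$ such that, conditionally on $\zeta$, the whole stream has mean close to $\zeta$.

Let $\mathcal F_t$ be generated by the observations, the summands $U,U'$ and the Bernoulli variables up to $t$. Let $M_t$ and $M_t'$ count the ones among the $B$'s and the $B'$'s up to $t$. For $t\ge n$, the law of $\eta$ given $\mathcal F_t$ is Gaussian, say $\mathcal N(\hat\eta_t,w_t\mathrm{Id}_k)$. Define

$$Y_t=\frac\lambda{\beta'}\sum_{j=n+1}^tB_j'G_j',\qquad J_t=\frac{\lambda^2M_t'}{\beta'^2},\qquad V_t=w_t-\lambda-J_t.$$

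Put $H=\lceil n\varepsilon/\gamma\rceil\le2\beta^2/v$. Let $\chi$ be the first time at which $M_t$ or $M_t'$ equals $H$, capped at $n+m$. For $n\le t\le\chi$, we have $1/w_t\le1/v+H/\beta^2$. Together with (9), this gives

$$v/3\le w_t\le17v/16,\qquad J_t\le v/128,\qquad V_t\ge v/4.\tag{10}$$

If $\chi\le n$, set $\zeta=\theta$. Otherwise take a fresh standard Gaussian vector $G$ and set

$$\zeta=\hat\eta_\chi-Y_\chi+\sqrt{V_\chi}\,G.$$

Given all the Bernoulli variables, everything is jointly Gaussian, and the processes $\hat\eta$ and $Y$ are independent. Condition also on $\mathcal F_t$, with $n\le t<\chi$. Then $\zeta$ has mean $\hat\eta_t-Y_t$ and coordinate variance

$$(w_t-w_\chi)+(J_\chi-J_t)+V_\chi=V_t.$$

This has two consequences.

- The conditional law of $\zeta$ does not involve the future Bernoulli variables. These keep their original law given $(\mathcal F_t,\zeta)$.
- At $t=n$, the conditional law is $\mathcal N(\hat\eta_n,(w_n-\lambda)\mathrm{Id}_k)$, which is the posterior law of $\theta$. So $\zeta$ and $\theta$ have the same joint law with the first $n$ observations. Given $\zeta$, those observations are independent $\beta$-samples with mean $\zeta$.

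**Step 3: the drift given $\zeta$.** Fix $n\le t<\chi$, and abbreviate $B=B_{t+1}$ and $B'=B'_{t+1}$. Given $\mathcal F_t$ and the Bernoulli variables, the coordinatewise covariances of $\zeta$ with $U_{t+1}$ and $U'_{t+1}$ are $Bw_t/\varepsilon$ and $-B'\lambda/\varepsilon'$.

Put $I_t=(\zeta-\hat\eta_t+Y_t)/V_t$. Gaussian conditioning gives

$$X_{t+1}=\frac B\varepsilon(\hat\eta_t+w_tI_t)-\frac{B'}{\varepsilon'}\lambda I_t+Z.\tag{11}$$

Given $(\mathcal F_t,\zeta,B,B')$, the vector $Z$ is centered, isotropic and Gaussian. Conditioning reduces variance and $w_t\le\beta^2$, so its coordinate standard deviation is at most $\sqrt2\beta B/\varepsilon+\beta'B'/\varepsilon'$.

Average (11) over $B,B'$ and use $w_t-\lambda=V_t+J_t$. This yields

$$\mathbb E[X_{t+1}\mid\mathcal F_t,\zeta]-\zeta=Y_t+J_tI_t.\tag{12}$$

**Step 4: the good event.** Write $\vartheta=\vartheta(\beta')$, so that $\mathbb E\|Y_{n+m}\|^2=\vartheta^2$. Let $\mathcal G$ be the event that $M_{n+m}<H$, that $M'_{n+m}<m\varepsilon'/\gamma$, and that for all $n\le t<n+m$,

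$$\|\zeta\|,\ \|\hat\eta_t\|,\ \|\mathbb E[\zeta\mid\mathcal F_t]\|\le\rho/200,\qquad\|Y_t\|\le\vartheta/\sqrt\gamma.$$

Since $m\le n$, Markov's inequality shows that the two count conditions fail with total probability at most $3\gamma$. The first three vectors have second moments at most $2kv\le\gamma\rho^2/128$. By Markov's and Doob's inequalities,

$$\bar{\mathbb P}(\mathcal G^c)\le(3+3\cdot313+1)\gamma<0.1.$$

On $\mathcal G$ we have $\chi=n+m$, because $m\varepsilon'\le n\varepsilon$. By (10), $\|I_t\|\le\rho/(25v)$. It follows that:

- $\|\hat\eta_t+w_tI_t\|\le\rho/16$, which equals $\beta$ when $\varepsilon<1$;
- $\lambda\|I_t\|\le\lambda\rho/v$, which equals $\beta'$ when $\varepsilon'<1$.

By (7), the first two terms of (11), once centered, each have $L_p$ norm at most $\nu/8$. The vector $Z$ contributes at most $\nu/4$ in each direction and $\sigma/4$ in norm. So the innovations after time $n$ are small. Those up to time $n$ are small too, and have zero drift.

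Also on $\mathcal G$, $J_t\le\min\{v,\ \vartheta^2/(k\gamma)\}$. Hence

$$J_t\|I_t\|\le\rho\sqrt{J_t/v}=16\sqrt{rJ_t/\gamma}\le23\vartheta/\gamma.$$

By (12), every drift has norm at most $C\vartheta$. By (8), the cost is at most $L_*/2$.

**Step 5: conclusion.** Apply Lemma D.1 to the conditional law given $\zeta$, with constant mean $\zeta$. Since $T$ has level $\delta$,

$$\bar{\mathbb P}(\{T\le n+m\}\cap\mathcal G\mid\zeta)\le e^{L_*/2}\delta=\sqrt\delta.$$

Thus $\bar{\mathbb P}(T\le n+m)\le0.1+\sqrt\delta\le0.3$. By Step 1, $\bar{\mathbb P}$ gives weight at least $0.8$ to admissible independent streams with a change of size at least $\Delta$ at $n$. One of them satisfies $\mathbb P(T>n+m)\ge1/2$. ∎
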